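\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\Cone}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\tos}{\rightsquigarrow}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\vol}{vol}

\title{A Lorentzian Pansu theorem:\\ scaling limits defined by an antinorm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an intrinsic time separation on a nilpotent group, either left-invariant or random and ergodic. We prove that its scaling limit is the sub-Lorentzian distance defined by a cone and an antinorm on a Carnot group, and that longest paths converge to longest arcs. There are no assumptions on the step, on abnormal trajectories or on local controllability. The theorem applies to nilpotent coverings of compact spacetimes, to last passage percolation and to the growth of nilpotent semigroups. For longest chains of Poisson points it assigns a canonical antinorm to every generating salient cone in the first layer. The dual function of this antinorm is always an antinorm. The antinorm need not be quadratic even when the cone is.
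\end{abstract}

\section{Introduction}

Left-invariant sub-Lorentzian problems were first studied for quadratic forms, notably on the Heisenberg group by M.~Grochowski~\cite{Gr} and by Yu.\,L.~Sachkov and E.\,F.~Sachkova~\cite{SS}. A.\,V.~Podobryaev~\cite{Pod} replaced the quadratic form with an arbitrary cone and antinorm. He showed that normal extremal trajectories preserve their causal type if the dual function of the antinorm is again an antinorm. Existence of longest arcs in this generality is due to L.\,V.~Lokutsievskiy and A.\,V.~Podobryaev~\cite{LP}, and an axiomatic description was given by R.\,G.~Beden~\cite{Be}. This raises two questions. Where do non-quadratic antinorms arise? Does the condition on the dual function hold for those that do?

For norms the first question is answered by P.~Pansu's theorem~\cite{Pa}, see also~\cite{Br}: the scaling limit of a word metric, or of a periodic Riemannian metric, on a nilpotent group is a sub-Finsler Carnot group. Random metrics were treated by I.~Benjamini and R.~Tessera~\cite{BT}, M.~Cantrell and A.~Furman~\cite{CF}, and C.\,F.~Coletti and L.\,R.~de Lima~\cite{CL}. For the reverse triangle inequality, the results known to us have a commutative model group. They include shape theorems for last passage percolation on $\Z^d$~\cite{Ma}, S.~Suhr's stable time separation on the abelian covering of a compact spacetime~\cite{Su}, and the convergence of longest Poisson chains to proper time~\cite{BB,BL}.

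The proofs for metrics use the fact that a small change of an endpoint has a small cost. This fails for longest paths. From step three on, a time-like one-parameter subgroup can be an abnormal trajectory on the boundary of the attainable set, and the limit distance is discontinuous along it. Even the usual definition of the limit antinorm, by Kingman's theorem along a ray, then gives a wrong answer (Example~\ref{ex-rigid}).

We prove that the analogue of Pansu's theorem nevertheless holds in every step, in the general ergodic setting (Theorem~\ref{th-main}). The only integrability condition is linear growth of the mean. The limits are exactly the sub-Lorentzian distances on Carnot groups defined by antinorms. For longest chains of Poisson points we also answer the second question: the limit antinorm always satisfies the hypotheses of~\cite[Theorem~1]{Pod}. On the Engel group, the causal order of the quadratic structure $\sqrt{u_1u_2}$ produces a multiple of $u_1^{4/7}u_2^{3/7}$. So counting points of a causal set, which recovers proper time in Lorentzian geometry, leads to general antinorms in sub-Lorentzian geometry. Another consequence is that $|F^n|\sim cn^d$ for every nonempty finite subset $F$ of a nilpotent group, with no symmetry assumption.

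Several ideas are borrowed. The formula for the limit antinorm is the concave counterpart of the one in~\cite{CF}. Majorizing a superadditive process by an additive one goes back to J.\,F.\,C.~Kingman~\cite{Ki}. The construction of such cocycles from value functions comes from homogenization and percolation in the commutative case~\cite{LS,Kr,GRS}. We also use positive laws of nilpotent groups as in~\cite{NT}, and an approximation of cocycles by coboundaries in the spirit of Y.~Shalom~\cite{Sh}.

Section~\ref{sec-problem} contains the definitions. In Section~\ref{sec-limit} we construct the limit antinorm and prove the main theorem. Applications and examples are collected in Section~\ref{sec-cor}.

\section{Problem statement}\label{sec-problem}

\begin{definition}
Let $\Cone$ be a closed convex cone in a finite-dimensional space $V$, and let it be \emph{salient}, i.e., contain no lines. An \emph{antinorm} on $\Cone$ is an upper semicontinuous, positively homogeneous, concave function $\alpha:V\to\R\cup\{-\infty\}$ which is nonnegative on $\Cone$ and equals $-\infty$ elsewhere. We call it \emph{proper} if it is positive on the relative interior of $\Cone$ and vanishes on the relative boundary.
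\end{definition}

This is the definition of~\cite{LP}. Proper antinorms are the continuous antinorms of~\cite{Pod}.

Let $N$ be a connected, simply connected nilpotent Lie group of step $s$, identified with its Lie algebra by the exponential map. Let $N=N_1\supset N_2\supset\cdots$ be its lower central series, and choose decompositions $N_j=V_j\oplus N_{j+1}$. The dilation $\delta_t$ multiplies $V_j$ by $t^j$. The product
$$
x*y=\lim_{t\to\infty}\delta_{1/t}(\delta_tx\cdot\delta_ty)
$$
turns the same space into a Carnot group $G$. Put $Q=\sum j\dim V_j$ and $|x|=\max_j|x_j|^{1/j}$, where $x_j\in V_j$ are the components of $x$ and each $V_j$ has a Euclidean norm. The projection $\pi:N\to V_1$ is a homomorphism for both products. For $p\in V_1^*$ we write $p(x)=\langle p,\pi x\rangle$.

Given a cone $\Cone\subset V_1$ with nonempty interior and an antinorm $\alpha$ on it, consider the following problem on $G$:
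\begin{equation}\label{eq-problem}
\gamma(0)=\id,\quad \gamma(1)=g,\quad \dot\gamma=L_{\gamma*}u,\quad u\in L^\infty([0,1],\Cone),\quad \int_0^1\alpha(u)\,dt\to\max .
\end{equation}
Here $L_\gamma$ is the left shift. Denote the attainable set by $\A$ and the supremum by $\tau(g)$, with $\tau=-\infty$ outside $\A$. The set $\A$ is a dilation-invariant semigroup. It has nonempty interior by Krener's theorem~\cite[Ch.~8]{AS}.

Throughout, $\Gamma$ is either a lattice in $N$ or $N$ itself. Fix a Haar measure on $\Gamma$ and a compact symmetric generating neighbourhood $U$ of the identity. Let $\|x\|$ be the word length with respect to $U$, and let $B_r=\{x\in\Gamma\mid\|x\|\leqslant r\}$. For $x_n\in\Gamma$ and $x\in G$ we write $x_n\tos x$ if $\delta_{1/n}x_n\to x$. The index $n$ may run through any infinite set of positive integers. The letter $c$ denotes positive constants that may change from line to line. The following facts are standard~\cite{Pa,Br,Ra}.
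\begin{enumerate}
\item[(F1)] If $x_n\tos x$ and $y_n\tos y$, then $x_n^{-1}\tos x^{-1}$ and $x_ny_n\tos x*y$. Also $h^{\lfloor tn\rfloor}\tos t\pi h$ for $h\in\Gamma$.
\item[(F2)] We have $|x|\leqslant c\|x\|$ and $\|x\|\leqslant c(|x|+1)$. Hence $x_n\tos\id$ if and only if $\|x_n\|=o(n)$.
\item[(F3)] If $W\subset G$ is bounded and $\vol\partial W=0$, then the Haar measure of $\Gamma\cap\delta_nW$ is $(c_\Gamma\vol W+o(1))n^Q$, where $c_\Gamma>0$.
\item[(F4)] If $\Gamma$ is a lattice, then $\Gamma\cap N_j$ and $\Gamma/(\Gamma\cap N_j)$ are lattices in $N_j$ and $N/N_j$. In both cases every measurable homomorphism $\Gamma\to\R$ is given by some $p\in V_1^*$.
\end{enumerate}

Let $\Gamma$ act on the right on a standard probability space $\Omega$. The action is assumed Borel, measure preserving and ergodic; a one-point space is allowed. Put $T_x\varphi(\omega)=\varphi(\omega x)$. If $W\subset G$ is a coordinate box, then by (F1)--(F3) the sets $\Gamma\cap\delta_nW$ and their inverses form tempered F\o lner sequences. So the pointwise ergodic theorem of E.~Lindenstrauss~\cite{Li} gives the following.
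\begin{enumerate}
\item[(F5)] For $\varphi\in L^1(\Omega)$, the average of $T_x\varphi$ over $x\in\Gamma\cap\delta_nW$ tends to $\E\varphi$ almost surely.
\end{enumerate}

\begin{definition}\label{def-ts}
Let $\Gamma^+\subset\Gamma$ be a submonoid that has nonempty interior in $\Gamma$ and generates $\Gamma$ as a group. Write $x\preceq y$ if $x^{-1}y\in\Gamma^+$. A \emph{time separation} is a Borel function $\ell(x,y)=\ell_\omega(x,y)$, with values in $[0,\infty)$ for $x\preceq y$ and equal to $-\infty$ otherwise, such that:
\begin{enumerate}
\item[(i)] $\ell_\omega(zx,zy)=\ell_{\omega z}(x,y)$;
\item[(ii)] $\ell(x,z)\geqslant\ell(x,y)+\ell(y,z)$;
\item[(iii)] there is $\theta\in V_1^*$ with $\|g\|\leqslant\theta(g)$ and $\E\,\ell(\id,g)\leqslant\theta(g)$ for all $g\in\Gamma^+$;
\item[(iv)] there are $c>0$ and $a\in\Gamma^+$ such that any $x\preceq y$ are joined by a sequence $x=x_0,\dots,x_k=y$ with $k\leqslant c\|x^{-1}y\|$, $\|x_{i-1}^{-1}x_i\|\leqslant c$, and
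\begin{equation}\label{eq-inner}
\ell(x,y)\leqslant c+\sum_{j=1}^m\ell(x_{i_{j-1}}a^{-1},x_{i_j}a)\qquad\text{whenever } 0=i_0\leqslant\dots\leqslant i_m=k.
\end{equation}
\end{enumerate}
A sequence as in (iv) is called a \emph{longest path}; it may depend on $\omega$. Paths $x^n_0,\dots,x^n_{k_n}$ \emph{converge} to a curve $\gamma$ if $\delta_{1/n}x^n_{\lfloor tk_n\rfloor}\to\gamma(t)$ uniformly on $[0,1]$.
\end{definition}

\begin{remark}\label{rem-def}
The function $\theta$ plays the role of time. Condition (iv) says that $\ell$ is intrinsic up to a bounded error; the element $a$ allows one to replace points of a continuous curve by nearby points of $\Gamma$. The constant $c$ in (iv) may always be increased. By (ii), if $x'\preceq x$ and $y\preceq y'$, then $\ell(x,y)\leqslant\ell(x',y')$. By (iii), the sets
$$
S_k=\{g\in\Gamma^+\mid 1\leqslant\theta(g)\leqslant k\}
$$
are bounded and exhaust $\Gamma^+\setminus\{\id\}$. For large $k$ they have nonempty interior and generate $\Gamma$.
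\end{remark}

\section{The scaling limit}\label{sec-limit}

Let $\ell$ be a time separation, and let $\Cone\subset V_1$ be the closed convex cone generated by $\pi(\Gamma^+)$. Put
\begin{equation}\label{eq-alpha}
D=\{p\in V_1^*\mid \E\,\ell(\id,g)\leqslant p(g)\ \text{for all } g\in\Gamma^+\},\qquad \alpha(v)=\inf_{p\in D}p(v).
\end{equation}
We write $\Cone^*=\{p\in V_1^*\mid p|_\Cone\geqslant0\}$.

\begin{lemma}\label{lem-alpha}
The cone $\Cone$ is salient, the convex sets $\Cone$ and $D$ have nonempty interior, and $\alpha$ is an antinorm on $\Cone$. Its hypograph $\{(v,r)\mid r\leqslant\alpha(v)\}$ is the closed convex cone generated by $(0,-1)$ and the pairs $(\pi h,\E\,\ell(\id,h))$, $h\in\Gamma^+$.
\end{lemma}

\begin{proof}
By (iii) and (F2) we have $|v|\leqslant c\theta(v)$ on $\Cone$, so $\Cone$ is salient. It spans $V_1$ because $\Gamma^+$ generates $\Gamma$. The inclusions $\theta+\Cone^*\subset D\subset\Cone^*$ show that $D$ has interior points, that $\alpha\geqslant0$ on $\Cone$, and that $\alpha=-\infty$ elsewhere. The other properties of an antinorm hold for any infimum of linear functions.

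The listed generators lie in the hypograph. Suppose that a linear inequality $\kappa r\leqslant p(v)$ holds on them. Then either $\kappa>0$ and $p/\kappa\in D$, or $\kappa=0$ and $p\in\Cone^*$. In both cases the inequality holds on the hypograph.
\end{proof}

\begin{theorem}\label{th-main}
Let $\ell$ be a time separation on $\Gamma$, and let $\tau$ be the distance of problem~\eqref{eq-problem} for the cone $\Cone$ and the antinorm~\eqref{eq-alpha}. With probability one, the following holds for all $x,g\in G$ and all sequences $x_n\tos x$.

\emph{(1)} For every sequence $y_n\tos x*g$ we have $\limsup\frac1n\ell(x_n,y_n)\leqslant\tau(g)$. For some such sequence
\begin{equation}\label{eq-limit}
\lim_{n\to\infty}\frac1n\,\ell(x_n,y_n)=\tau(g).
\end{equation}

\emph{(2)} If $\tau:G\to[-\infty,\infty)$ is continuous at $g$, then \eqref{eq-limit} holds for every sequence $y_n\tos x*g$. The discontinuity points of $\tau$ form a meagre set of measure zero.

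\emph{(3)} If $g\in\A$, $y_n\tos x*g$ and \eqref{eq-limit} holds, then any longest paths from $x_n$ to $y_n$ have a subsequence converging to a longest arc from $x$ to $x*g$.
\end{theorem}

We prove the theorem through a series of lemmas. The first is a substitute for controllability: the monoid contains balls whose radius is proportional to their distance from the identity.

\begin{lemma}\label{lem-thick}
Let $S\subset\Gamma$ be a bounded set that has nonempty interior and generates $\Gamma$, and let $M$ be the monoid generated by $S$. For every $\varepsilon>0$ there are $\eta\in(0,\varepsilon)$ and $a_n\in\Gamma$ such that for all large $n$
$$
\|a_n\|\leqslant\varepsilon n,\qquad B_{\eta n}\,a_n\,B_{\eta n}\subset M.
$$
\end{lemma}

\begin{proof}
Let $S^{\leqslant k}$ be the set of products of at most $k$ elements of $S$. For $F\subset\Gamma$ let $\kappa(F)$ be the least $k$ such that $aF\subset S^{\leqslant k}$ for some $a\in\Gamma$. We use the convention $[x,y]=x^{-1}y^{-1}xy$.

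\emph{Step 1: $\kappa(F)<\infty$ for compact $F$.} For $u_0,v_0\in M$ put $u_{j+1}=v_ju_j$ and $v_{j+1}=u_jv_j$. By induction $u_j^{-1}v_j\in N_{j+1}$, so $u_s=v_s\in Mu_0\cap Mv_0$. Thus finitely many elements of $M$ have a common left multiple. It follows that $M^{-1}M$ is a group, hence equals $\Gamma$. So for $f\in F$ there is $a_f\in M$ with $a_ff\in M$. After multiplying $a_f$ on the left by an interior point of $S$, we may assume that $a_f$ carries a neighbourhood of $f$ into some $S^{\leqslant k}$. Cover $F$ by finitely many such neighbourhoods and take a common left multiple of the corresponding $a_f$.

\emph{Step 2: commutators.} Let $z=[\dots[\sigma_1,\sigma_2],\dots,\sigma_j]$ with $\sigma_i\in S$, and let $m\geqslant1$. We claim that there are $u,v\in S^{\leqslant cm}$ with $u^{-1}v\equiv z^{m^j}$ modulo $N_{j+1}$. For $j=1$ take $u=\id$, $v=\sigma_1^m$. To pass from $j$ to $j+1$, put $d=u^{-1}v$ and $x=\sigma_{j+1}^m$. We have $vxu=uxv\,[d,xu]$ and $vu=uv\,[d,u]$. Modulo $N_{j+2}$ these commutators are central and multiplicative in each argument. Hence
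$$
(uxv\cdot vu)^{-1}(vxu\cdot uv)\equiv[d,x]\equiv[z,\sigma_{j+1}]^{m^{j+1}},
$$
which proves the claim.

\emph{Step 3: the last layer.} The subgroup $Z=\Gamma\cap N_s$ is central, so $\kappa(FF')\leqslant\kappa(F)+\kappa(F')$ for $F,F'\subset Z$. For $j=s$, Step~2 gives
$$
uv\,\{z^{-m^s},\id,z^{m^s}\}=\{uu,uv,vv\}\subset S^{\leqslant2cm}.
$$
Apply this with $m=1,2,\dots,2^{J-1}$ and expand exponents in base $2^s$. We get $\kappa(\{z^i\mid |i|<2^{sJ}\})\leqslant c2^J$. Since $\pi S$ spans $V_1$, some commutators $z_1,\dots,z_r$ of this form are a basis of $N_s$. By (F2), every element of $Z\cap B_n$ equals $fz_1^{i_1}\cdots z_r^{i_r}$, where $f$ lies in a fixed compact subset of $Z$ and the exponents are $O(n^s)$. Together with Step~1 this gives $\kappa(Z\cap B_n)=O(n)$.

\emph{Step 4: $\kappa(B_n)=O(n)$.} We use induction on $s$, starting from the trivial group. The statement for $\Gamma/Z$ gives $a\in S^{\leqslant cn}$ with $aB_n\subset S^{\leqslant cn}Z$. If $g\in B_n$ and $ag=bz$ with $b\in S^{\leqslant cn}$, $z\in Z$, then $\|z\|\leqslant c'n$. By Step~3 there is $a'$ with $a'(Z\cap B_{c'n})\subset S^{\leqslant c''n}$. Then $a'ag=(a'z)b\in S^{\leqslant(c+c'')n}$.

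Consequently, for a small $\rho>0$ and large $n$ there are $a_n$ with $\|a_n\|\leqslant\varepsilon n$ and $a_nB_{\rho n}\subset M$. By (F1), (F2) and compactness, $\|g_n\|=o(n)$ implies $\|a_n^{-1}g_na_n\|=o(n)$. Therefore $a_n^{-1}B_{\eta n}a_nB_{\eta n}\subset B_{\rho n}$ for some $\eta\in(0,\varepsilon)$ and all large $n$.
\end{proof}

By Remark~\ref{rem-def}, the conclusion also holds with $\Gamma^+$ in place of $M$.

For fixed $\omega$, let $R$ be the set of pairs $(g,r)\in G\times\R$ with the following property: for every $x\in G$ and every $x_n\tos x$ there is $y_n\tos x*g$ with $\liminf\frac1n\ell(x_n,y_n)\geqslant r$.

\begin{lemma}\label{lem-lower}
The set $R$ is closed. Almost surely it contains the hypograph of $\tau$.
\end{lemma}

\begin{proof}
By a diagonal argument, $(g,r)\in R$ if and only if the following holds. For every $x_n\tos x$, every neighbourhood $W$ of $x*g$, every $r'<r$ and all large $n$, there is $y\in\Gamma\cap\delta_nW$ with $\ell(x_n,y)\geqslant r'n$. Hence $R$ is closed. By (ii) it is a subsemigroup of $G\times\R$, and it contains $(\id,-t)$ for $t\geqslant0$.

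Let $h\in\Gamma^+$ and $r<\E\,\ell(\id,h)$. By Birkhoff's theorem, the averages of $\ell(h^i,h^{i+1})$ converge to a function with mean $\E\,\ell(\id,h)$. So for some $k_0$ the event
$$
\Omega'=\{\ell(\id,h^k)\geqslant kr\ \text{for all } k\geqslant k_0\}
$$
has positive probability. Apply (F5) to its indicator and to all rational boxes. Almost surely, for every $z\in G$ there is a sequence $z_n\tos z$ with $\omega z_n\in\Omega'$.

We claim that then $(t\pi h,tr)\in R$ for all $t>0$. Let $x_n\tos x$, and take $a_n$ from Lemma~\ref{lem-thick}. Every subsequence has a further subsequence along which $a_n\tos\bar a$, where $|\bar a|\leqslant c\varepsilon$. Choose $z_n\tos x*\bar a$ with $\omega z_n\in\Omega'$. Since $\|(x_na_n)^{-1}z_n\|=o(n)$, we have $x_n\preceq z_n$ for large $n$. The points $y_n=z_nh^{\lfloor tn\rfloor}$ satisfy
$$
\ell(x_n,y_n)\geqslant\lfloor tn\rfloor r,\qquad y_n\tos x*\bar a*(t\pi h).
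$$
For small $\varepsilon$ this limit lies in any prescribed neighbourhood of $x*(t\pi h)$. This proves the claim.

The set of $(v,r)\in V_1\times\R$ such that $(tv,tr)\in R$ for all $t\geqslant0$ is a closed cone. It is convex by the Lie--Trotter formula. Use the claim for rational $r$ and for a countable set of $h$ that gives a dense set of generators in Lemma~\ref{lem-alpha}. Almost surely, this cone contains the hypograph of $\alpha$.

So $R$ contains the pair (endpoint, length) of every trajectory of~\eqref{eq-problem} with piecewise constant control. For an arbitrary control, take its averages over dyadic intervals. The endpoints converge, and by Jensen's inequality the lengths are at least the original length. It remains to use that $R$ is closed.
\end{proof}

We turn to the upper bound.

\begin{definition}
A \emph{cocycle} is a measurable map $b:\Gamma\to L^1(\Omega)$, bounded on $U$, such that $b(xy)=b(x)+T_xb(y)$. We always take a version that is jointly measurable on $\Gamma\times\Omega$. By (F4), its \emph{mean} $x\mapsto\E\,b(x)$ is an element of $V_1^*$. A \emph{coboundary} is a cocycle of the form $\varphi-T_x\varphi$ with $\varphi\in L^1(\Omega)$. A cocycle \emph{majorizes} $\ell$ if, for each $g$, we have $b(g)\geqslant\ell(\id,g)$ almost surely.
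\end{definition}

\begin{lemma}\label{lem-cocycle}
If $b$ is a cocycle with mean $q$, then almost surely
$$
\iint_{B_n\times B_n}|b(y)-b(x)-q(x^{-1}y)|\,dx\,dy=o(n^{2Q+1}).
$$
\end{lemma}

\begin{proof}
Subtracting $q$, we may assume $q=0$. For a measurable function $f$ on $\Gamma$ put $\nabla f(x)=\int_{B_2}|f(xu)-f(x)|\,du$. Comparing with $f(xv)$ and averaging over $v\in U$, we get
$$
|f(xu)-f(x)|\leqslant c\,(\nabla f(x)+\nabla f(xu)),\qquad u\in U.
$$
Write $g\in B_{2n}$ as a product of $2n$ elements of $U$. Since the Haar measure is bi-invariant,
$$
\int_{B_n}|f(xg)-f(x)|\,dx\leqslant cn\int_{B_{3n}}\nabla f .
$$
Integrate over $g\in B_{2n}$ and take $f=b$. Then $\nabla b(x)=T_x\int_{B_2}|b(u)|\,du$ almost everywhere, and (F5) gives almost surely
\begin{equation}\label{eq-poincare}
\limsup_{n\to\infty} n^{-2Q-1}\iint_{B_n\times B_n}|b(y)-b(x)|\,dx\,dy\leqslant c\int_{B_2}\E|b(u)|\,du,
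\end{equation}
where $c$ does not depend on $b$. For a coboundary the left side vanishes, again by (F5). So it suffices to approximate $b$ by coboundaries in the seminorm on the right side of~\eqref{eq-poincare}.

Let $\Gamma_j=\Gamma\cap N_j$, and let $E_j$ be the conditional expectation onto the $\Gamma_j$-invariant functions. It commutes with all $T_x$ because $\Gamma_j$ is normal. Thus $b_j=E_jb$ is a cocycle, $b_{s+1}=b$ and $b_1=0$. Suppose that $b_{j+1}$ vanishes on $\Gamma_{j+1}$, as it does for $j=s$. For $z\in\Gamma_j$ and $g\in\Gamma$ we then have $b_{j+1}(zg)=b_{j+1}(gz)$, that is,
\begin{equation}\label{eq-central}
b_{j+1}(g)-T_zb_{j+1}(g)=b_{j+1}(z)-T_gb_{j+1}(z).
\end{equation}
Average over $z$ in large cubes of the group $\Gamma_j/\Gamma_{j+1}$, which is $\Z^d$ or $\R^d$. The right side stays a coboundary in $g$. By the mean ergodic theorem and dominated convergence, the left side tends to $b_{j+1}-b_j$ in our seminorm. Next, applying $E_j$ to~\eqref{eq-central} shows that $b_j(z)$ is $\Gamma$-invariant. So it equals its mean, which is zero, and the induction continues. Hence $b=\sum_j(b_{j+1}-b_j)$ is a limit of coboundaries.
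\end{proof}

\begin{lemma}\label{lem-upper}
Suppose that $\ell$ has a majorizing cocycle. For $v\in\Cone$ let $\beta(v)$ be the infimum of $q(v)$ over the means $q$ of all such cocycles. Then the following holds almost surely. If $x_n\preceq y_n$, $x_n\tos x$ and $y_n\tos y$, then any longest paths from $x_n$ to $y_n$ have a subsequence converging to a curve from $x$ to $y$ with a control $u\in L^\infty([0,1],\Cone)$. Along this subsequence
$$
\limsup\frac1n\,\ell(x_n,y_n)\leqslant\int_0^1\beta(u)\,dt.
$$
\end{lemma}

\begin{proof}
Countably many majorizing cocycles suffice to define $\beta$. Let $b$ be one of them, with mean $q$. By Fubini's theorem, almost surely $\ell(x',y')\leqslant b(y')-b(x')$ for almost all pairs $(x',y')$. Fix $\omega$ for which this and Lemma~\ref{lem-cocycle} hold for all the chosen cocycles.

Take $a_n$ and $\eta$ from Lemma~\ref{lem-thick}. The sets $x_na_n^{-1}B_{\eta n}$ and $y_na_nB_{\eta n}$ lie in a ball of radius $O(n)$ and have measure of order $n^Q$. By Lemma~\ref{lem-cocycle} they contain points $x'$ and $y'$, respectively, with
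$$
\ell(x',y')\leqslant b(y')-b(x')\leqslant q(y')-q(x')+o(n).
$$
We have $x'\preceq x_n$ and $y_n\preceq y'$, so $\ell(x_n,y_n)\leqslant q(x_n^{-1}y_n)+c\varepsilon n+o(n)$. Since $\varepsilon$ and $b$ are arbitrary,
\begin{equation}\label{eq-linear}
\limsup\frac1n\,\ell(x_n,y_n)\leqslant\beta(\pi y-\pi x)
\end{equation}
for all sequences as in the statement.

Now consider longest paths $(x_i^n)$. They have $k_n=O(n)$ steps, and $\|(x^n_i)^{-1}x^n_j\|\leqslant c|i-j|$. By (F1), (F2) and the Arzel\`a--Ascoli argument, a subsequence converges to a curve $\gamma$ with $|\gamma(t)^{-1}*\gamma(t')|\leqslant c|t-t'|$. So $\gamma$ is Lipschitz, and the components of $\gamma(t)^{-1}*\gamma(t')$ outside $V_1$ are $O(|t-t'|^2)$. Hence $\dot\gamma=L_{\gamma*}u$, where $u$ is the derivative of $\pi\gamma$. No term in~\eqref{eq-inner} equals $-\infty$, so $x^n_ia^{-1}\preceq x^n_ja$ for $i\leqslant j$. Therefore the increments of $\pi\gamma$ lie in $\Cone$, and $u\in\Cone$ almost everywhere.

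Use~\eqref{eq-inner} with $i_j=\lfloor j2^{-m}k_n\rfloor$, $0\leqslant j\leqslant2^m$, and apply~\eqref{eq-linear} to each term. We obtain $\limsup\frac1n\ell(x_n,y_n)\leqslant\int\beta(u_m)\,dt$, where $u_m$ is the $m$-th dyadic average of $u$. We have $u_m\to u$ almost everywhere, and $\beta$ is upper semicontinuous and bounded above by a linear function. Fatou's lemma finishes the proof.
\end{proof}

We recall the theorem of J.~Koml\'os~\cite{Ko}. A bounded sequence in $L^1$ of a finite measure has a subsequence such that the Ces\`aro means of every further subsequence converge almost everywhere to one and the same integrable function.

\begin{lemma}\label{lem-komlos}
Let $S$ be as in Lemma~\ref{lem-thick}. Let $b_n$ be cocycles with $b_n(\sigma)\geqslant-c$ and $\E\,b_n(\sigma)\leqslant c$ for all $\sigma\in S$. Then there are a cocycle $b$ and a subsequence along which, for each $g\in\Gamma$, the Ces\`aro means of $b_n(g)$ converge to $b(g)$ almost surely.
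\end{lemma}

\begin{proof}
We have $\E|b_n(\sigma)|\leqslant3c$ on $S$. The set $U$ lies in a power of $S\cup S^{-1}\cup\{\id\}$, so $\E|b_n(g)|\leqslant c'\|g\|$. Apply the Koml\'os theorem on $\Gamma\times\Omega$, with the measure $e^{-\|g\|}dg$ on $\Gamma$. The elements $g$ for which the Ces\`aro means converge almost surely form a set of full measure. By the cocycle identity this set is a subgroup, so it equals $\Gamma$. The limit satisfies the cocycle identity, and $\E|b(g)|\leqslant c'\|g\|$ by Fatou's lemma.
\end{proof}

The next lemma joins the two bounds. The difficulty is that $\alpha$ is defined through deterministic endpoints, whereas cocycles come from a problem with a free endpoint. We show that for a generic covector the optimal free endpoint is asymptotically deterministic in all layers of the group.

\begin{lemma}\label{lem-duality}
Every time separation has a majorizing cocycle, and $\beta\leqslant\alpha$ on $\Cone$.
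\end{lemma}

\begin{proof}
\emph{Step 1: truncation.} Let $k$ be large. Give the step from $x$ to $x\sigma$, $\sigma\in S_k$, the weight $w(x,\sigma)=\min\{\ell(x,x\sigma),k\}$. Let $\ell_k(x,y)$ be the supremum of the total weights of paths from $x$ to $y$ with steps in $S_k$. Then $\ell_k\leqslant\ell$, and $\ell_k$ satisfies (i)--(iv) with $a=\id$ for the monoid generated by $S_k$. Every such path whose weight is within a fixed constant of the supremum is a longest path. (For $\Gamma=N$, suprema over paths are only universally measurable, by the projection theorem. This is enough for all our arguments.)

The deterministic cocycle $k\theta$ majorizes $\ell_k$. So Lemma~\ref{lem-upper} applies to $\ell_k$; denote its cone and function by $\Cone_k$ and $\beta_k$. The function
$$
H_k(p)=\max\{\beta_k(v)-p(v)\mid v\in\Cone_k,\ \theta(v)=1\}
$$
is finite and convex on $V_1^*$, hence differentiable almost everywhere. At a point of differentiability the maximizer $v$ is unique, because $-v$ is a subgradient. By Lemma~\ref{lem-alpha}, the points $p\in D$ at which all $H_k$ are differentiable are dense in $D$. Fix such a $p$. In Steps 2 and 3 we also fix $k$ and the maximizer $v$.

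\emph{Step 2: a cocycle.} For $T>0$ consider paths $x=x_0,x_1,\dots,x_m$ with steps in $S_k$, stopped at the first index $m$ with $\theta(x^{-1}x_m)\geqslant T$. Let $W_T(x)$ be the supremum, over these paths, of the weight minus $p(x^{-1}x_m)$. Put $W_T=0$ for $T\leqslant0$. Each step increases $\theta$ by at least one and makes a bounded contribution. Hence
$$
|W_T(x)-W_{T'}(x)|\leqslant c(|T-T'|+1).
$$
Also, for $T>0$ and $\sigma\in S_k$,
$$
W_T(x)\geqslant w(x,\sigma)-p(\sigma)+W_{T-\theta(\sigma)}(x\sigma).
$$
For $n\geqslant k$ put $f_n=\frac1nW_n$ and $\varphi_n=\frac1n\int_0^nW_T\,dT$. The functions $f_n$ are uniformly bounded, and the two inequalities above give
\begin{gather*}
f_n(x\sigma)\leqslant f_n(x)+c/n,\\
\varphi_n(x)-\varphi_n(x\sigma)+p(\sigma)+\theta(\sigma)f_n(x)\geqslant w(x,\sigma)-c/n.
\end{gather*}
Sum these along a path from $\id$ to $g$, which has at most $\theta(g)$ steps. For the coboundary $b_n(g)=\varphi_n(\id)-\varphi_n(g)$ we get
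\begin{equation}\label{eq-approx}
b_n(g)+p(g)+\theta(g)f_n(\id)\geqslant\ell_k(\id,g)-c(g)/n.
\end{equation}

The coboundaries $b_n$ have zero mean and are uniformly bounded below on $S_k$. By the Koml\'os theorem and Lemma~\ref{lem-komlos}, we may pass to a subsequence along which $\E f_n(\id)\to\lambda$, the Ces\`aro means of $f_n(\id)$ converge to a function $f$, and those of $b_n$ converge to a cocycle $b$. For $\sigma\in S_k$ we have $T_\sigma f\leqslant f$. The two sides have the same mean, so they are equal, and $f=\lambda$ by ergodicity. Fatou's lemma gives $\E\,b\leqslant0$ on $S_k$. By~\eqref{eq-approx}, the cocycle $b+p+\lambda\theta$ majorizes $\ell_k$. Hence $\beta_k\leqslant p+\lambda\theta$ on $\Cone_k$, that is, $H_k(p)\leqslant\lambda$.

\emph{Step 3: $\lambda\leqslant0$.} For each $\omega$ choose a path that realizes $W_n(\id)$ up to $1$, and let $y_n$ be its endpoint. No measurability of this choice is needed. We have $n\leqslant\theta(y_n)\leqslant n+k$, and every path from $\id$ to $y_n$ competes in $W_{\theta(y_n)}(\id)$. So the chosen path is a longest path for $\ell_k$, and
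$$
nf_n(\id)=\ell_k(\id,y_n)-p(y_n)+O(1).
$$
By Lemma~\ref{lem-upper}, almost surely every subsequence has a further subsequence along which the paths converge and
\begin{equation}\label{eq-chain}
\limsup f_n(\id)\leqslant\int_0^1\bigl(\beta_k(u)-p(u)\bigr)dt\leqslant H_k(p)\int_0^1\theta(u)\,dt=H_k(p)\leqslant\lambda .
\end{equation}
Here $u$ is the control of the limit curve. Thus $\limsup f_n(\id)\leqslant\lambda$ almost surely. Since the $f_n$ are uniformly bounded and $\E f_n(\id)\to\lambda$, we get $f_n(\id)\to\lambda$ in $L^1$. Pass to a deterministic subsequence along which this convergence is almost sure.

Now~\eqref{eq-chain} consists of equalities for every limit curve. By uniqueness of the maximizer, $u=\theta(u)v$ almost everywhere. So every limit curve runs along a one-parameter subgroup and ends at the point $v\in V_1\subset G$. Therefore, almost surely,
$$
y_n\tos v,\qquad \tfrac1n\ell_k(\id,y_n)\to\lambda+p(v).
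$$
Take a deterministic sequence $z_n\tos v$ and put $g_n=z_na_n$, with $a_n$ from Lemma~\ref{lem-thick}. Since $\|y_n^{-1}z_n\|=o(n)$, we have $y_n\preceq g_n$ for large $n$. Hence $g_n\in\Gamma^+$ for large $n$, and $\liminf\frac1n\ell(\id,g_n)\geqslant\lambda+p(v)$ almost surely. The points $g_n$ are deterministic and $p\in D$, so Fatou's lemma gives
$$
\lambda+p(v)\leqslant\liminf\tfrac1n\E\,\ell(\id,g_n)\leqslant\liminf\tfrac1np(g_n)\leqslant p(v)+c\varepsilon .
$$
As $\varepsilon$ is arbitrary, $\lambda\leqslant0$.

\emph{Step 4: removing the truncation.} For each large $k$ we have found a cocycle $b^k=b+p$ that majorizes $\ell_k$ and has mean at most $p$ on $S_k$. For any $g\in\Gamma^+$ and $k\geqslant\theta(g)$ this gives
$$
b^k(g)\geqslant\min\{\ell(\id,g),k\}\geqslant0,\qquad \E\,b^k(g)\leqslant p(g).
$$
Apply Lemma~\ref{lem-komlos} to the sequence $b^k$, with $S=S_{k_0}$ for a fixed large $k_0$. The limit cocycle majorizes $\ell$. By Fatou's lemma its mean is at most $p$ on $\Gamma^+$. Thus $\beta\leqslant p$ on $\Cone$ for a dense set of $p\in D$, and so $\beta\leqslant\alpha$.
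\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-main}]
Let $y_n\tos x*g$ and $\limsup\frac1n\ell(x_n,y_n)=r>-\infty$. Pass to a subsequence along which this upper limit is a limit. By Lemmas~\ref{lem-upper} and~\ref{lem-duality}, longest paths subconverge to an admissible curve from $x$ to $x*g$ of length at least $r$. Hence $r\leqslant\tau(g)$, and if $r=\tau(g)$ the curve is a longest arc. Together with Lemma~\ref{lem-lower} this proves (1) and (3). It also shows that the hypograph of $\tau$ equals the closed set $R$, so $\tau$ is upper semicontinuous.

Let us prove (2). The case $\tau(g)=-\infty$ is contained in (1). Let $\tau$ be continuous at $g$, let $r<\tau(g)$, and let $y_n\tos x*g$. Take $a_n$ from Lemma~\ref{lem-thick}. Within any subsequence we may assume that $a_n\tos\bar a$, $|\bar a|\leqslant c\varepsilon$. For small $\varepsilon$ we have $\tau(g*\bar a^{-1})>r$. By (1) there are $z_n\tos x*g*\bar a^{-1}$ with $\ell(x_n,z_n)\geqslant rn$ for large $n$. Since $\|(z_na_n)^{-1}y_n\|=o(n)$, we have $z_n\preceq y_n$ for large $n$. Thus $\ell(x_n,y_n)\geqslant rn$, and~\eqref{eq-limit} follows.

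Finally, every discontinuity point of $\tau$ lies on the boundary of one of the closed sets $F_r=\{\tau\geqslant r\}$ with rational $r$. These boundaries are nowhere dense. Fix a nonempty bounded open set $W\subset\A$. Since $F_r*\A\subset F_r$, for $g\in\partial F_r$ the open sets $g*\delta_tW$, $t>0$, do not meet $\partial F_r$. So $\partial F_r$ has no density points with respect to the balls of a left-invariant homogeneous metric. The Haar measure is doubling for such a metric, and the Lebesgue density theorem gives $\vol\partial F_r=0$.
\end{proof}

\section{Corollaries and examples}\label{sec-cor}

We begin with deterministic time separations.

\begin{corollary}\label{cor-inv}
Let $\alpha_0$ be an antinorm on a closed convex salient cone $\Cone_0$ that generates the Lie algebra of $N$ and satisfies $\Cone_0\cap\ker\pi=0$. Let $\tau_0$ be the corresponding left-invariant distance from the identity on $N$. Let $\tau$ be the distance on $G$ defined by
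$$
\Cone=\pi\Cone_0,\qquad \alpha(v)=\max\{\alpha_0(u)\mid\pi u=v\}.
$$
Then $\frac1n\tau_0(\delta_ng)\to\tau(g)$ at every continuity point of $\tau$. Moreover, every problem~\eqref{eq-problem} occurs as a limit in Theorem~\ref{th-main}.
\end{corollary}

\begin{proof}
The cone $\pi\Cone_0$ is closed and salient, so some $\theta\in V_1^*$ is positive on $\Cone_0\setminus0$. Take $\Gamma=N$. Let $\Gamma^+$ consist of $\id$ and the attainable points with $\theta\geqslant1$; it has interior points by Krener's theorem. Put $\ell(x,y)=\tau_0(x^{-1}y)$ for $x\preceq y$. Condition (iii) holds for a multiple of $\theta$. For (iv), take any $a\in\Gamma^+\setminus\{\id\}$ and sample an almost longest curve at unit increments of $\theta$.

The set $D$ consists of all $p$ with $p\circ\pi\geqslant\alpha_0$. Indeed, this is necessary because of one-parameter subgroups, and sufficient by integration. Concave duality now gives the formula for $\alpha$. For the last statement take $N=G$ and $\Cone_0\subset V_1$.
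\end{proof}

\begin{corollary}\label{cor-periodic}
Let $X$ be a compact spacetime in which any point can be joined to any other by a future-directed time-like curve. Let $\widetilde X\to X$ be a connected regular covering whose deck group $\Gamma$ is a lattice in $N$. Assume that some closed $1$-form on $X$ is positive on nonzero future-directed causal vectors and is exact on $\widetilde X$. Fix $o\in\widetilde X$, and let $\ell(x,y)$ be the Lorentzian distance from $xo$ to $yo$, with the value $-\infty$ if there is no causal curve. Then Theorem~\ref{th-main} applies to $\ell$.
\end{corollary}

\begin{proof}
Let $dt$ be the lifted form. Then $\theta(g)=t(go)-t(o)$ is a homomorphism. By compactness, the Lorentzian length of a causal curve and its length in a lifted Riemannian metric are at most a constant times the increment of $t$. This gives (iii) for a multiple of $\theta$.

Write $\ll$ for the chronological relation. For each $z\in\widetilde X$ there are $h,g\in\Gamma$ with $ho\ll z\ll go$, and then $h^{-1}g\in\Gamma^+$. So all such $g$ lie in one left coset of the subgroup generated by $\Gamma^+$. This coset is an equivariant and locally constant function of $z$. Since $\widetilde X$ is connected, $\Gamma^+$ generates $\Gamma$.

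Let $K\ni o$ be compact with $\Gamma K=\widetilde X$. Finitely many pairs $(h,g)$ serve all $z\in K$. By Lemma~\ref{lem-thick} there is $a\in\Gamma^+$ with $ah\in\Gamma^+$ and $g^{-1}a\in\Gamma^+$ for all of them. Hence $xa^{-1}o\ll z\ll xao$ for $z\in xK$. To obtain (iv), sample an almost longest curve at unit increments of $t$, and replace each intermediate point $z_i$ by an element $x_i$ with $z_i\in x_iK$.
\end{proof}

For the abelian covering, the limit is the stable time separation of~\cite{Su}. The next statement extends Pansu's asymptotics for word balls~\cite{Pa} and the leading term in A.\,G.~Khovanskii's theorem for commutative groups~\cite{Kh}.

\begin{corollary}\label{cor-growth}
For every nonempty finite subset $F$ of a nilpotent group there are $c>0$ and an integer $d\geqslant0$ such that $|F^n|\sim cn^d$.
\end{corollary}

\begin{proof}
In the product of the given group with $\Z$, let $M$ and $H$ be the monoid and the group generated by $F\times\{1\}$. Let $\theta$ be the last coordinate. The torsion subgroup $T$ of $H$ is finite, and $\Gamma=H/T$ is a lattice in some $N$~\cite{Ra}. Let $\Gamma^+$ be the image of $M$, and put $\ell(x,y)=0$ for $x\preceq y$.

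By Theorem~\ref{th-main}, $\vol\partial\A=0$. Also, for a compact set $K$ and large $n$, the set $\Gamma\cap\delta_nK$ lies in $\Gamma^+$ if $K\subset\inter\A$, and misses $\Gamma^+$ if $K\cap\A=\varnothing$. By (iii) and (F3), the number $\nu(n)$ of elements of $\Gamma^+$ with $\theta\leqslant n$ satisfies $\nu(n)\sim c'n^Q$ with $c'>0$.

Step~1 of Lemma~\ref{lem-thick} is valid in $H$ and gives $a\in M$ with $aT\subset M$. Then $aTM\subset M\subset TM$, so
$$
|T|\,\nu(n-\theta(a))\leqslant\sum_{k=0}^n|F^k|\leqslant|T|\,\nu(n).
$$
The sequence $|F^k|$ is nondecreasing. Comparing $|F^n|$ with its averages over $[(1-\varepsilon)n,n]$ and $[n,(1+\varepsilon)n]$ gives $|F^n|\sim c'|T|Q\,n^{Q-1}$.
\end{proof}

We pass to random models. The first is last passage percolation.

\begin{corollary}\label{cor-lpp}
Let $S$ be a finite set generating a lattice $\Gamma$ as a group, with $\pi S$ in an open half-space bounded by a hyperplane through the origin. Give the edges $(x,x\sigma)$, $\sigma\in S$, nonnegative stationary ergodic weights. Let $\ell(x,y)$ be the maximal weight of a directed path. If $\E\,\ell(\id,g)\leqslant c\|g\|$, then Theorem~\ref{th-main} applies, with the cone generated by $\pi S$. This holds for bounded weights, and for independent identically distributed weights with an exponential moment.
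\end{corollary}

\begin{proof}
Definition~\ref{def-ts} holds with $a=\id$. In the independent case choose $\theta\geqslant1$ on $S$. For small $t>0$ we have $\E e^{t\ell(\id,g)}\leqslant\sum_{k\leqslant\theta(g)}(|S|\,\E e^{tw})^k$, where $w$ is the weight of one edge. Jensen's inequality gives the required bound.
\end{proof}

Now let $G$ be any Carnot group, and let $\Cone\subset V_1$ be a closed convex salient cone with nonempty interior. No antinorm is given. The attainable set $\A$ is closed and defines an order: $x\leqslant y$ if $x^{-1}*y\in\A$. Take a Poisson process of unit intensity on $G$. For $x\leqslant y$ let $h(x,y)$ be the largest $k$ for which it has points $x<z_1<\dots<z_k\leqslant y$. Note that $h(\id,\delta_ng)$ has the law of the longest chain between $\id$ and $g$ at intensity $n^Q$. Put
$$
\Phi(p)=\int_\A e^{-p(g)}\,dg\in(0,\infty],\qquad p\in\Cone^*.
$$
The dual function of~\cite{Pod} is given on the cone $-\Cone^*$ by $\alpha^\vee(-p)=\inf\{p(v)\mid\alpha(v)=1\}$.

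\begin{theorem}\label{th-poisson}
There is an antinorm $\alpha$ on $\Cone$ such that almost surely $\frac1nh(\id,\delta_ng)\to\tau(g)$ at all continuity points $g\in\A$ of $\tau$, and the rescaled longest chains accumulate on longest arcs of problem~\eqref{eq-problem}. Both $\alpha$ and $\alpha^\vee$ are proper antinorms, and
\begin{equation}\label{eq-bounds}
\frac Qe\,\Phi(p)^{-1/Q}\leqslant\alpha^\vee(-p)\leqslant(Q!)^{1/Q}\,\Phi(p)^{-1/Q},\qquad p\in\Cone^*.
\end{equation}
If a graded automorphism $\psi$ of $G$ preserves $\Cone$ and multiplies volume by $J$, then $\alpha(\psi v)=J^{1/Q}\alpha(v)$.
\end{theorem}

The ratio of the two bounds in~\eqref{eq-bounds} tends to $1$ as $Q\to\infty$. They come from a first moment estimate and a greedy chain, as in the work of B.~Bollob\'as and P.~Winkler~\cite{BW} on the cube.

\begin{proof}
Fix $\theta\in\inter\Cone^*$. We have $|g|\leqslant c\theta(g)$ on $\A$, so $\Phi$ is finite on $\inter\Cone^*$. Dilation invariance gives $\Phi(tp)=t^{-Q}\Phi(p)$ and, for $p\in\inter\Cone^*$,
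\begin{equation}\label{eq-volume}
\vol\{g\in\A\mid p(g)\leqslant t\}=t^Q\Phi(p)/Q!.
\end{equation}
If $p\in\partial\Cone^*$, then $p(u)=0$ for some $u\in\Cone\setminus0$. A bounded open subset $W$ of $\A$ has infinitely many disjoint translates $(tu)*W\subset\A$, and $p$ is uniformly bounded on them. So $\Phi=\infty$ on $\partial\Cone^*$.

Let $p\in\Cone^*$ and $\Phi(p)\leqslant(Q/e)^Q$. The increments of a chain below $g$ lie in $\A$, and the sum of the values of $p$ on them is at most $p(g)$. So the expected number of chains of $k$ points is at most
$$
e^{Qp(g)}\Phi(Qp)^k\leqslant e^{Q(p(g)-k)}.
$$
Hence $\E\,h(\id,g)\leqslant p(g)+2$. Applying this to $g^n$ and using superadditivity, we get $\E\,h(\id,g)\leqslant p(g)$.

Put $\Gamma=G$, $\Gamma^+=\{\id\}\cup\{g\in\A\mid\theta(g)\geqslant1\}$, and $\ell(x,y)=h(x,y)$ for $x\preceq y$. The Poisson process is ergodic under left shifts, and (iii) holds for a multiple of $\theta$. Condition (iv) is obtained as in Corollary~\ref{cor-inv}, from an admissible curve through a longest chain. So Theorem~\ref{th-main} gives $\alpha$ and the convergence statements.

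Let $p\in D\cap\inter\Cone^*$. Put $z_0=\id$, and let $z_{i+1}$ be the Poisson point above $z_i$ with the least value of $p$. The point $z_i$ is determined by the process in $\{p\leqslant p(z_i)\}$, and all points above $z_i$ lie outside this set. Hence the increments $z_i^{-1}*z_{i+1}$ are independent and identically distributed. By~\eqref{eq-volume}, the variable $p(z_1)^Q\Phi(p)/Q!$ is exponential with mean one. Therefore, almost surely,
$$
\tfrac1np(z_n)\to\E\,p(z_1)\leqslant(Q!/\Phi(p))^{1/Q}.
$$
In particular $|z_n|=O(n)$. We have $h(\id,z_n)\geqslant n$ and $\tau(g)\leqslant p(g)$ for all $g$. So Theorem~\ref{th-main}(1) gives $\E\,p(z_1)\geqslant1$, and thus $\Phi(p)\leqslant Q!$. For arbitrary $p\in D$ apply this to $p+\varepsilon\theta$ and let $\varepsilon\to0$. We have proved
\begin{equation}\label{eq-D}
\{p\in\Cone^*\mid\Phi(p)\leqslant(Q/e)^Q\}\subset D\subset\{p\in\Cone^*\mid\Phi(p)\leqslant Q!\}.
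\end{equation}

By Lemma~\ref{lem-alpha}, $D=\{p\mid p\geqslant\alpha\}$. Since $0\notin D$, the function $\alpha$ is not identically zero on $\Cone$, and by concavity it is positive on $\inter\Cone$. If $v\in\partial\Cone$, take $p_0\in\Cone^*\setminus0$ with $p_0(v)=0$. By dominated convergence, $\Phi(\varepsilon\theta+tp_0)\to0$ as $t\to\infty$. So~\eqref{eq-D} gives $\alpha(v)\leqslant\varepsilon\theta(v)$ for every $\varepsilon>0$, and $\alpha$ is proper.

For $t>0$ and $p\in\Cone^*$, the inequality $\alpha^\vee(-p)\geqslant t$ is equivalent to $p/t\in D$. Thus~\eqref{eq-D} implies~\eqref{eq-bounds}. Since $\Phi$ is finite exactly on $\inter\Cone^*$, the function $\alpha^\vee$ is a proper antinorm.

For the last statement, compose $\psi$ with a dilation to make $J=1$. Then $\psi$ preserves the order and the law of the process. By superadditivity, $\Gamma^+$ and $\ell$ may be replaced with $\A$ and $h$ in~\eqref{eq-alpha}. So $\psi$ preserves $D$ and $\alpha$.
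\end{proof}

\begin{remark}
By Theorem~\ref{th-poisson}, the limit problem satisfies all hypotheses of~\cite[Theorem~1]{Pod}. Hence the limit curves of longest chains are described by the Hamiltonian system derived there, and the normal ones keep their causal type.
\end{remark}

In step two the exceptional set of Theorem~\ref{th-main} can be identified for proper antinorms.

\begin{proposition}\label{prop-two}
If $s\leqslant2$ and $\alpha$ is proper, then $\tau$ is continuous on $\inter\A$ and vanishes on $\partial\A$. In particular, for $s\leqslant2$ the convergence in Theorem~\ref{th-poisson} holds at all points of $\A$.
\end{proposition}

\begin{proof}
We first show that $\inter\Cone\subset\inter\A$. Let $\xi:[0,1]\to V_1$ be smooth, with $\xi(0)=\xi(1)=0$ and $\int\xi=0$. The curve with control $v+\dot\xi$ ends at $v+\frac12\int[\xi,\dot\xi]$. Choose a basis $[Y_i,Y_i']$ of $V_2$ with $Y_i,Y_i'\in V_1$. Take $\xi=\sum(\chi_iY_i+t_i\tilde\chi_iY_i')$, where $\chi_i,\tilde\chi_i$ are $C^1$-small functions with zero mean, supported in pairwise disjoint intervals $I_i\subset(0,1)$, and $\int\chi_i\,d\tilde\chi_i\neq0$. For $|t_i|<1$ and $v$ near a given point of $\inter\Cone$, these controls are admissible, and their endpoints fill a neighbourhood of that point.

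Let $\tau(g)>0$, and let $\gamma$ be a longest arc to $g$, which exists by~\cite{LP}. Its control has a Lebesgue point $t<1$ with $u(t)\in\inter\Cone$. Then $\delta_{1/\varepsilon}(\gamma(t)^{-1}*\gamma(t+\varepsilon))\to u(t)$, so $\gamma(t)^{-1}*\gamma(t+\varepsilon)\in\inter\A$ for small $\varepsilon>0$. Replacing this piece by arcs to nearby points shows that $\tau\geqslant\tau(g)-c\varepsilon$ in a neighbourhood of $g$. Thus $g\in\inter\A$ and $\tau$ is lower semicontinuous at $g$. At interior points with $\tau=0$ lower semicontinuity is obvious. On $\partial\A$ the convergence follows from Theorem~\ref{th-main}(1) and $h\geqslant0$.
\end{proof}

\begin{example}
Let $G$ be a free Carnot group, and let $\Cone$ be the future cone of the form $u_0^2-u_1^2-\dots-u_r^2$. The identity component of the Lorentz group acts on $G$ by volume-preserving graded automorphisms, and it is transitive on time-like rays. By Theorem~\ref{th-poisson}, $\alpha(u)=c\sqrt{u_0^2-u_1^2-\dots-u_r^2}$. For the Heisenberg group, longest chains therefore recover a multiple of the distance of~\cite{SS} on the whole attainable set. We do not know the value of $c$ in this case.
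\end{example}

\begin{example}
Let $G$ be the Engel group, with $[X_1,X_2]=X_3$ and $[X_1,X_3]=X_4$, so that $Q=7$. Let $\Cone=\{u_1X_1+u_2X_2\mid u_1,u_2\geqslant0\}$ be the future cone of the quadratic form $u_1u_2$. The automorphism $X_1\mapsto t_1X_1$, $X_2\mapsto t_2X_2$ with $t_1,t_2>0$ has $J=t_1^4t_2^3$. Hence
$$
\alpha(u)=c\,u_1^{4/7}u_2^{3/7},\qquad c>0.
$$
This antinorm is not defined by any quadratic form.
\end{example}

\begin{example}\label{ex-rigid}
On the same group take $\Cone=\{|u_1|\leqslant u_2\}$. In suitable coordinates the control system is
$$
\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_1u_2,\qquad\dot x_4=\tfrac12x_1^2u_2 .
$$
An admissible curve from $\id$ to $\exp(nX_2)=(0,n,0,0)$ satisfies $x_1u_2=0$ almost everywhere. Then $x_1u_1=0$, and so $x_1\equiv0$. Thus the order interval between these points is a segment of a time-like abnormal trajectory, and $h(\id,\exp(nX_2))=0$ almost surely. On the other hand, $\tau(\exp X_2)=\alpha(X_2)>0$ by Theorem~\ref{th-poisson}. So the continuity assumption in Theorem~\ref{th-main}(2) cannot be dropped, and $\alpha$ is in general not the growth rate of the time separation along horizontal rays.
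\end{example}

\end{document}
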